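# The Exact Cost of Unknown Change Rates in Web-Scale Crawling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler keeps a cache fresh by revisiting pages whose change rates it does not know. Each visit reveals only whether the page has changed. Avrachenkov, Patil and Thoppe gave online estimators for these rates and asked how estimation should be combined with the optimisation of the schedule.

We answer this question for a large web whose change rates follow a continuous distribution. Suppose the bandwidth allows an average of $T$ crawls per page. We show that the smallest achievable loss of freshness, relative to the best schedule for known rates, is $(\kappa V+o(1))\,T^{-2/3}(\log T)^{-5/3}$. Here $\kappa$ is an explicit function of the distribution, and $V$ is the value of Chernoff's sequential testing problem under a flat prior. The lower bound covers every adaptive crawler, even one that knows the distribution. The matching policy knows neither the distribution nor any bound on the rates.

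## 1 Introduction

A search engine answers queries from stored copies of web pages. These copies go stale, and a crawler with limited bandwidth must decide which ones to refresh.

For pages that change at known Poisson rates, this decision is well understood. Cho and Garcia-Molina [5] showed that a page should be crawled at equal intervals, and that pages which change too fast should be abandoned. Azar et al. [3] gave a fast algorithm for the best policy with Poisson crawl times. Busa-Fekete et al. [4] treated noisy side information.

In practice, the rates must be learnt from the crawls themselves. Estimators were proposed in [6], and online ones by Avrachenkov, Patil and Thoppe [1, 2]. The paper [1] closes by raising the problem of estimating and optimising together. Upadhyay et al. [14] explore first and then commit, losing $O(T^{-1/2})$ in average freshness. Their benchmark is the best Poisson policy, and they point out that their analysis does not carry over to periodic schedules. Kolobov, Bubeck and Zimmert [10] obtain an $O(T^{-1/3})$ average loss in a more general cost model. We know of no earlier work that identifies the optimal loss for a population of pages.

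Our contributions are as follows. First, we prove a lower bound on this loss for all policies. Second, we construct a policy that attains the bound, including its leading constant. Third, we show that exploring uniformly and then committing is worse by a power of $T$. The proofs show that the leading term comes entirely from pages that are barely worth crawling, or barely not.

We use several classical ideas: pricing a shared resource [15], Chernoff's test for the sign of a drift [7, 8], Skorokhod's embedding, successive elimination [9], and Robbins's empirical Bayes viewpoint [13]. The closest analogue of our result is Lai's theorem [11] that the cumulative Bayes regret of an ordinary bandit grows like $\log^2T$. For crawling, it grows like $T^{1/3}(\log T)^{-5/3}$ per page.

Section 2 states the problem and the result. Section 3 contains the proofs and a comparison with existing approaches. Section 4 concludes.

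## 2 Setup, Goal, and Key Contributions

**Setup.** There are $N$ pages. Page $i$ has a known weight $w_i$ and an unknown change rate $\Delta_i$. Given the rates, the pages change according to independent Poisson processes.

The pairs $(w_i,\Delta_i)$ are iid copies of a pair $(w,\Delta)$ with law $G$. We assume that $w$ lies in a compact subset of $(0,\infty)$. Given $w$, the rate $\Delta$ has a continuous density $\gamma_w$ on $(0,\infty)$, bounded uniformly in $w$.

All copies are fresh at time $0$. A crawl refreshes one copy. It returns $I=1$ if that page has changed since its last refresh, and $I=0$ otherwise. A *policy* chooses the time and page of each crawl from the weights, the earlier observations, and independent randomness.

We choose the unit of time so that the bandwidth equals $N$. A policy may thus make at most $NT$ crawls in $[0,T]$. Throughout, $G$ is fixed, $T\to\infty$, and $N\ge T^2$. The last condition says that the web is much larger than the number of visits to a typical page.

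**Goal.** As in [1], the objective is the freshness
$$\Phi(\pi)=\mathbb E\Big[\frac1{NT}\int_0^T\sum_{i=1}^N w_i\,\mathbf 1\{\text{page $i$ is fresh at time $t$}\}\,dt\Big].$$
Let $\Phi^*$ be its supremum over policies that are also told all the rates. We want to minimise $\operatorname{Reg}(\pi)=\Phi^*-\Phi(\pi)$.

**Key Contributions.** The answer involves two constants. For the first, let $\psi(z)=1-(1+z)e^{-z}$, and let $X:(0,1)\to(0,\infty)$ be its inverse. Put $m(u)=u/X(u)$ for $0<u<1$, and $m(u)=0$ for all other $u\in[0,\infty]$. The *price* $\lambda$ is the unique solution of
$$Q(\lambda):=\mathbb E\Big[\frac w\lambda\,m\Big(\frac{\lambda\Delta}{w}\Big)\Big]=1 .$$
At this price, a page is worth crawling exactly when $\Delta<w/\lambda$. Define
$$\kappa=3^{5/3}\lambda^{-1/3}\,\mathbb E\big[w^{4/3}\gamma_w(w/\lambda)\big].$$
For exponential or log-normal rates, for example, $\kappa>0$ at every bandwidth.

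For the second constant, consider a Brownian motion with unit variance and unknown drift $\theta$. A *test* stops at a possibly randomised stopping time $\sigma$ and guesses the sign of $\theta$. Set
$$V_M=\inf_{\text{tests}}\int_{-M}^{M}\Big(\mathbb E_\theta\sigma+|\theta|\,\mathbb P_\theta(\text{wrong sign})\Big)\,d\theta,\qquad V=\lim_{M\to\infty}V_M .$$
This is the flat-prior form of Chernoff's problem [7, 8]; see [12] for related bounds. Clearly $V_M$ is nondecreasing. By Pinsker's inequality, the error probabilities at $\pm\theta$ sum to at least $1-|\theta|\sqrt{\mathbb E_\theta\sigma}$, so $V>0$. We shall see that $V<\infty$.

Theorems 1 and 2 together give our main result:
$$\boxed{\ \inf_\pi\operatorname{Reg}(\pi)=\frac{\kappa V+o(1)}{T^{2/3}(\log T)^{5/3}}\ }\tag{1}$$
Moreover, a policy that does not depend on $G$ attains (1).

Here is the intuition. Consider a page within relative distance $\varepsilon$ of the cutoff $w/\lambda$. A crawl of this page almost pays for itself, unless it finds the page unchanged. After a gap of $z/\Delta$, that has probability $e^{-z}$, while the crawl carries information about $z^2e^{-z}$. Long gaps therefore make information cheap, and the horizon permits $z\approx\frac13\log T$.

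Testing the page then costs about $1/(\varepsilon z)^2$, and misjudging it costs about $T\varepsilon/z$. These balance at $\varepsilon\asymp(T\log T)^{-1/3}$. A fraction of order $\varepsilon$ of the pages is this close to the cutoff.

## 3 Regret Analysis

We write $L=\log T$ and $\ell=L/3$, and we take $T$ large. The positive constants $c,C$ may depend on $G$ and may change from line to line.

### 3.1 The Price of a Crawl

For a given page, put $u=\lambda\Delta/w$. This variable has a bounded density. If the page is crawled periodically at rate $p$, we call $\mu=\lambda p/w$ its *scaled rate*. Its average freshness is then
$$h(\mu,u)=\frac\mu u\big(1-e^{-u/\mu}\big),\qquad h(0,u)=0 .$$
Since $\partial_\mu h=\psi(u/\mu)/u$, the concave function $\mu\mapsto h(\mu,u)-\mu$ is maximised at $m(u)$. The maximum is
$$g(u)=e^{-X(u)}=\frac{1-u}{1+X(u)}\quad(u<1),\qquad g(u)=0\quad(u\ge1).\tag{2}$$
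Define the shortfall
$$\rho(\mu,u)=g(u)+\mu-h(\mu,u)\ \ge 0 .$$

Note that $m\le1$. The function $Q$ is continuous, with limits $\infty$ at $0$ and $0$ at $\infty$. Also, $\sqrt\lambda\,Q(\lambda)$ is nonincreasing, because $\psi(z)/z^2$ is decreasing. In particular, the price is well defined.

**Lemma 1.**

1. For $u,v>0$, we have $\rho(m(v),u)\le|m(u)-m(v)|\,|1/u-1/v|$.
2. For $0<u\le3$ and $v\in[0,\infty]$, we have $|m(u)-m(v)|\le C\min\{1,\,|\sqrt u-\sqrt v|/|1-u|\}$.
3. For $|s-1|\le\frac12$, we have $\rho(s\mu,u)\le2\rho(\mu,u)+4(s-1)^2$.
4. On $(0,\frac34]$, we have $m(u)\asymp\sqrt u$. Always $X(u)\ge\log\frac1{1-u}$. As $u\uparrow1$, we have $X(u)\sim\log\frac1{1-u}$ and $|m'(u)|\le C/((1-u)X(u)^2)$.

*Proof.* Put $z=u/\mu$. Then $|\partial_u\partial_\mu h|=|z^2e^{-z}-\psi(z)|/u^2\le1/u^2$. The sum $\rho(m(v),u)+\rho(m(u),v)$ is the integral of this mixed derivative over the rectangle with corners $(m(v),v)$ and $(m(u),u)$. This gives Statement 1.

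Next, $\mu^2|\partial_\mu^2h|=ze^{-z}\le1$. Hence
$$\rho(s\mu,u)+\rho((2-s)\mu,u)-2\rho(\mu,u)\le4(s-1)^2,$$
which gives Statement 3.

Statement 4 follows from (2), from $\psi(z)\asymp z^2$ for bounded $z$, and from
$$m'(u)=\frac1X-\frac{u(1+X)}{(1-u)X^3}.$$

As $u\le\min\{1,X^2\}$, the last formula also gives $|dm/d\sqrt u|\le C/(1-u)$. If $|\sqrt u-\sqrt v|<|1-u|/8$, then $|u-v|\le|1-u|/2$, and Statement 2 follows by integration. Otherwise, it follows from $m\le1$. ∎

The crawls of page $i$ cut $[0,T]$ into $K_i$ intervals, of lengths $\tau_{ik}$. Given the rates and the crawler's history, a copy of age $a$ is fresh with probability $e^{-\Delta_ia}$. Integrating over time, we get
$$T\,\Phi(\pi)=\mathbb E\Big[\frac1N\sum_i\frac{w_i}{\Delta_i}\sum_k\big(1-e^{-\Delta_i\tau_{ik}}\big)\Big].\tag{3}$$
This holds whether or not $\pi$ knows the rates. Define
$$D_i=Tw_ig(u_i)+\lambda K_i-\frac{w_i}{\Delta_i}\sum_k\big(1-e^{-\Delta_i\tau_{ik}}\big)=w_i\sum_k\tau_{ik}\,\rho\Big(\frac{\lambda}{w_i\tau_{ik}},u_i\Big)\ \ge0 .\tag{4}$$

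An *epoch* is a stretch of time that starts with all copies fresh, and in which the pages are crawled periodically at rates summing to $N$. A shortened last interval is fresher on average than a full one. An epoch of length $H$ therefore contributes at least
$$\frac HN\sum_i\big(w_ig(u_i)+\lambda-w_i\rho(\mu_i,u_i)\big)\tag{5}$$
to the bracket in (3). We call $Hw_i\rho(\mu_i,u_i)$ the *cost* of page $i$ in that epoch.

**Lemma 2.** We have $\Phi^*=\mathbb E[wg(u)]+\lambda+O(1/T)$. Further, every policy satisfies
$$T\operatorname{Reg}(\pi)\ge\frac1N\sum_i\mathbb ED_i-O(1).$$

*Proof.* Since $\sum_iK_i\le N(T+1)$, equations (3) and (4) give
$$T\Phi(\pi)\le T\big(\mathbb E[wg(u)]+\lambda\big)+\lambda-\frac1N\sum_i\mathbb ED_i .$$
Conversely, a policy that knows the rates can use a single epoch, with rates proportional to $w_im(u_i)$. Its scaled rates are $s\,m(u_i)$ for a common factor $s$. By Hoeffding's inequality, $s=1+O(\sqrt{L/N})$ with probability $1-O(1/T)$. Now apply (5) and Lemma 1(3). ∎

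### 3.2 Lower Bound

We show that any crawler can be converted into a test for a Brownian drift.

**Theorem 1.** For every $M$ and every family of policies, which may depend on $G$,
$$\liminf_{T\to\infty}\ T^{2/3}L^{5/3}\operatorname{Reg}(\pi)\ \ge\ \kappa V_M .$$

*Proof.* Fix a page and drop its index. Condition on its weight, on the parameters and change times of all other pages, and on the policy's randomness. Each crawl time of our page is now a function of its earlier bits. Set
$$\varepsilon=\Big(\frac{\lambda}{wT\ell}\Big)^{1/3},\qquad U=\frac{wT\varepsilon}{\ell}=\frac{\lambda}{\varepsilon^2\ell^2},\qquad u=e^{-\varepsilon\theta},\quad|\theta|\le M .$$
Let $z_k=w\tau_k/\lambda$, so that $\sum_kz_k=\nu:=wT/\lambda$. In this proof, constants may depend on $M$. All error terms are uniform in $w$, $\theta$ and the policy.

*Step 1: a pathwise bound.* With $Z=\sum_ke^{-uz_k}$, equation (4) reads
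$$D=Twg(u)+\lambda(1-1/u)K+\lambda Z/u .$$
Let $K_0=\nu/\ell$ and $\chi=\min\{1,K/K_0\}$, and note that $\lambda\varepsilon K_0=U$. There are three cases.

- If $\theta\le0$, then $D\ge(1-o(1))(\lambda Z+U|\theta|\chi)$.
- If $\theta>0$ and $K\le K_0$, then (2) gives $Twg(u)\ge(\theta-o(1))U$. Hence $D\ge\lambda Z+U\theta(1-\chi)-o(U)$.
- If $\theta>0$ and $K>K_0$, then Jensen's inequality gives $Z\ge Ke^{-\ell}=KT^{-1/3}$. Thus $\varepsilon K=o(Z)$ and $D\ge(1-o(1))\lambda Z$. Here $\chi=1$.

Let the crawler finish by guessing "positive" with probability $\chi$. Call an interval *short* if $z\le\ell+\sqrt\ell$. For a short interval,
$$\iota(z):=\frac{\varepsilon^2z^2}{e^z-1}\le\varepsilon^2z(1+z)e^{-z}\le(1+o(1))\,\varepsilon^2\ell^2e^{-uz}.$$
Let $\mathcal I$ be the sum of $\iota(z_k)$ over the short intervals that end with a crawl. Then $\mathcal I\le(1+o(1))\lambda Z/U$, and the three cases give
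$$\mathbb E_\theta D/U\ \ge\ (1-o(1))\,\mathbb E_\theta\big[\mathcal I+|\theta|\mathbf 1\{\text{wrong sign}\}\big]-o(1).\tag{6}$$

*Step 2: simulating the bits.* We now run the crawler on bits generated from a Brownian motion with drift $\theta$, without knowing $\theta$.

For a short interval, put $\beta=\varepsilon z$ and $\alpha=\varepsilon z/(e^z-1)$. Run the motion until its increment leaves $(-\alpha,\beta)$, and report "unchanged" if it exits at $\beta$. We have
$$\frac{\alpha}{\alpha+\beta}=e^{-z},\qquad\alpha\beta=\iota(z),\qquad\alpha+\beta=O(\varepsilon L).$$
The probability of reporting "unchanged" is
$$\frac{1-e^{-2\theta\alpha}}{1-e^{-2\theta(\alpha+\beta)}}=e^{-z}\big(1+\theta\beta+O(\beta\varepsilon L)\big).$$
The true probability $e^{-uz}$ has the same expansion. Both bits have variance $(1+o(1))e^{-z}(1-e^{-z})$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is therefore at most $C\varepsilon^2L^2\iota(z)$. As $\iota(z)\le\varepsilon^2z$, these divergences sum to at most $C\varepsilon^4L^2\nu=o(1)$.

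By Itô's formula, the expected exit time is $1+O(\varepsilon L)$ times the second moment of the exit position. It thus equals $(1+o(1))\iota(z)$.

For any other interval, report "unchanged" with probability $e^{-z}$, without using the motion. The divergence is at most $C\varepsilon^2z^2e^{-(1-C\varepsilon)z}$. These terms sum to at most
$$C\varepsilon^2\nu\sup_{z\ge\ell+\sqrt\ell}ze^{-(1-C\varepsilon)z}=O\big(L^{1/3}e^{-\sqrt\ell}\big)=o(1).$$
By the chain rule and Pinsker's inequality, the real and simulated histories are within $o(1)$ in total variation.

*Step 3: the test.* Fix $A>0$. Run the simulation and adopt the crawler's guess, except that we stop and guess "positive" as soon as the running sum of the $\iota(z_k)$ exceeds $A$.

Consider this stopped sum plus $|\theta|\mathbf 1\{\text{wrong sign}\}$. It is a function of the history and is bounded by $A+M+1$. Its real and simulated expectations thus differ by $o(1)$. It is also at most $1+M/A$ times the bracket in (6).

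The risk of our test at $\theta$ is consequently at most $(1+M/A+o(1))\,\mathbb E_\theta D/U+o(1)$. Since $A$ is arbitrary,
$$\int_{-M}^M\mathbb E_\theta D\,d\theta\ge(V_M-o(1))\,U .$$
Given $w$, the density of $\theta$ on $[-M,M]$ is $\varepsilon\big(\frac w\lambda\gamma_w(\frac w\lambda)+o(1)\big)$. Moreover,
$$\varepsilon U=3^{5/3}\lambda^{2/3}w^{1/3}\,T^{1/3}L^{-5/3}.\tag{7}$$
Fatou's lemma in $w$ and Lemma 2 complete the proof. ∎

### 3.3 An Optimal Policy

The policy first discards pages that are clearly not worth crawling. It then tests the borderline ones, and finally acts on the verdicts.

**The Brownian test.** For $M\ge2$, fix a test $\varphi_M$ with the following properties.

- It observes the motion only on a finite grid in $[0,M^2+1]$.
- Its probabilities of stopping and of guessing each sign are continuous functions of the observed values.
- Its integrated risk on $[-M,M]$ is at most $(1+1/M)V_M+1/M$.

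To obtain $\varphi_M$, start from a nearly optimal test. Truncating it at time $M^2$ multiplies its risk by at most $1+1/M$. Next, round its stopping time up to a fine grid. The bridges between grid points do not depend on $\theta$, so they can be replaced by internal randomness. Finally, approximate the resulting decision probabilities in $L^1$ by continuous functions.

**Parameters.** Let
$$\Lambda=L^6,\qquad r=T^{-1/3}\Lambda^2,\qquad R=T^{-1/3}\Lambda^7,\qquad x=\ell-22\log\Lambda .$$
Put $r_j=2^{J-j}r$ for $0\le j\le J$, where $J$ is the largest integer with $r_0\le T^{-1/12}$. Put $H_j=\Lambda r_j^{-3}$.

The policy uses $O(L)$ epochs and opens each by crawling every page. It halts at time $T-L^2$, so it respects the budget. It also halts if an instruction below cannot be carried out.

The first $\lceil T\rceil$ pages are *pilots* and are always crawled at rate $1$. The other pages are *ordinary* and share the remaining bandwidth.

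Suppose an epoch contains $k$ full periods of length $\tau$ for some page, and a fraction $\hat q$ of them show no change. The estimate from that epoch is $\hat\Delta=-\tau^{-1}\log\hat q$, as in [6].

**Stage 1 (elimination).** Run epochs $j=0,\dots,J$, of lengths $H_j$. In epoch $0$, every rate is $1$. After epoch $j$, do the following.

1. Choose $\hat\lambda_j$ so that the average of $(w/\hat\lambda_j)\,m(\hat\lambda_j\hat\Delta/w)$ over the pilots is $1$.
2. For each ordinary page not yet dropped, compute $\hat u=\hat\lambda_j\hat\Delta/w$. If $\hat u>1+r_j$, *drop* the page, so that its rate is $0$ from now on.
3. For each remaining page, let $v$ be the projection of $\hat u$ onto $[r_j^3,1-r_j]$. In the next epoch, use rates proportional to $w\,m(v)$.

After epoch $J$, put $\hat\lambda=\hat\lambda_J$. A remaining page is *borderline* if $\hat u\ge1-R$, and *settled* otherwise. Settled pages keep their $v$ to the end.

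**Stage 2 (testing).** Run one epoch of length $R^{-3}$, with rates proportional to $w\,m(v)$ and with $v=1-R$ for borderline pages. For a borderline page, set
$$\varepsilon=\big(\hat\lambda/(wTx)\big)^{1/3},\qquad d=e^{-x}x^2\varepsilon^2 .$$
A *probe* takes two consecutive periods and moves the middle crawl earlier, so that the first gap becomes $x\hat\lambda/w$. Different probes use disjoint pairs of periods. A *batch of duration $t$* consists of $\lceil t/d\rceil$ new probes. From the bits of their first gaps, it returns
$$Y=x\varepsilon\sum(1-I-e^{-x}).$$

Let $M_k=2^kM$ and $t_k=M_k^{-3/2}$. Start at the least $k$ with $\varepsilon M_k\ge3R$ and go down to $k=0$. At *level* $k$, take a batch of duration $t_k$. If $|Y|\ge t_kM_k/2$, stop with the sign of $Y$ as the verdict.

If the page passes all levels, run $\varphi_M$, using new batches as the increments of the motion.

**Stage 3 (exploitation).** Run epochs of lengths $R^{-3},2R^{-3},4R^{-3},\dots$ until the halting time. A borderline page with a negative verdict gets rate $0$. One with a positive verdict gets rate $(w/\hat\lambda)\,m(e^{-\varepsilon y})$, with $y$ chosen as follows.

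- If the verdict came from $\varphi_M$, then $y=1$ throughout.
- If it came at level $k$, start with $y=M_k$. After each epoch, reset $y$ to the projection of $-\varepsilon^{-1}\log(\hat\lambda\hat\Delta/w)$ onto $[M_k/4,2M_k]$.

The settled pages share the bandwidth that is left, in proportion to $w\,m(v)$.

**Theorem 2.**

1. For each fixed $M\ge2$, this policy satisfies
$$\limsup_{T\to\infty}\ T^{2/3}L^{5/3}\operatorname{Reg}(\pi)\le\kappa\big((1+1/M)V_M+CM^{-1/2}\big),$$
where $C$ does not depend on $M$.
2. We have $V<\infty$. Further, there is a choice $M=M(T)$, independent of $G$, for which $T^{2/3}L^{5/3}\operatorname{Reg}(\pi)\to\kappa V$.

*Proof.* A probe with first gap $\tau$ lowers its page's term in (3) by at most $(w/\Delta)e^{-\Delta\tau}$. We call this the cost of the probe. By (5) and Lemma 2, it suffices to bound the expected total cost, averaged over the pages.

Call a quantity *negligible* if it is $o(T^{1/3}L^{-5/3})$. The loss from halting at $T-L^2$ is negligible.

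*Step 1: a good event.* Consider a page in an epoch of Stage 1, and put $z=\Delta\tau$ and $q=e^{-z}$. The page *errs* if
$$(\sqrt{\hat q}-\sqrt q)^2+(\sqrt{1-\hat q}-\sqrt{1-q})^2>3L/k .$$
The left side is at most the binary Kullback–Leibler divergence. By Chernoff's bound, erring has conditional probability at most $2T^{-3}$.

If the page does not err and $ke^{-z}\ge L^2$, then
$$\big|\sqrt{\hat\Delta}-\sqrt\Delta\big|\le C\sqrt{Le^{z}/(k\tau)} .\tag{8}$$
Indeed, the first square gives $|\hat\Delta\tau-z|\le C\sqrt{Le^z/k}=o(1)$, which suffices when $z\ge1$. When $z<1$, use the second square and the fact that $\sqrt z$ is a Lipschitz function of $\sqrt{1-e^{-z}}$ for $z\le2$.

Let $\mathcal G$ be the event on which both of the following hold.

- No pilot errs, and at most $N/T$ ordinary pages err.
- Each of the $O(L)$ bounded deterministic functions of $(w,\Delta)$ that we average below, over the pilots or over the ordinary pages, has average within $C\sqrt{L/T}$ of its mean.

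By the inequalities of Markov and Hoeffding, $\mathbb P(\mathcal G^c)=O(1/T)$. So $\mathcal G^c$ adds $O(1)$ to $T\operatorname{Reg}(\pi)$.

We shall see that all scaled rates are bounded on $\mathcal G$. The pilots and the erring pages then add $O(1)$ to the average cost and $O(1/T)$ to the average rate. From now on we work on $\mathcal G$, and statements about individual pages refer to pages that do not err.

*Step 2: the price.* We claim that
$$|\hat\lambda_j/\lambda-1|\le\eta_j:=L^2/\sqrt{H_j}=r_j^{3/2}/L .\tag{9}$$
Let $\lambda_\pm=\lambda(1\pm\eta_j)$ and $\delta=\sqrt{L/H_j}$. A pilot with $u>2$ has $\lambda\hat\Delta/w\ge3/2$, so its true and estimated optimal rates at $\lambda_\pm$ both vanish. For the other pilots, (8) and Lemma 1(2) bound the difference of these rates by
$$C\min\{1,\ \delta/|1-\lambda_\pm\Delta/w|\}.$$
This has mean $O(\delta L)$. The pilot average at $\lambda_\pm$ is thus $Q(\lambda_\pm)+o(\eta_j)$.

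Now $Q(\lambda_+)\le(1+\eta_j)^{-1/2}$ and $Q(\lambda_-)\ge(1-\eta_j)^{-1/2}$. The pilot average is continuous and nonincreasing in the price, so (9) follows.

*Step 3: elimination.* We prove by induction that every page with $u\le2$ that is estimated after epoch $j$ satisfies
$$|\sqrt{\hat u}-\sqrt u|\le\frac{r_j^{3/2}}{10\sqrt{\max\{1-u,r_j\}}} .\tag{10}$$
For $j=0$, this follows from (8) and (9). Pages with $u>2$ are dropped after epoch $0$.

Assume (10) up to index $j$. Then $|\hat u-u|\le r_j/2$. Hence dropped pages have $u>1$, and remaining pages have $u\le1+2r_j$.

Put $\mu=m(v)$ for a remaining page and $\mu=0$ for a dropped one. If $u<1-2r_j$, then $|\sqrt v-\sqrt u|\le2r_j^{3/2}/\sqrt{1-u}$. Lemma 1 now gives
$$|\mu-m(u)|\le C\min\{1,(r_j/|1-u|)^{3/2}\}\tag{11}$$
and
$$\rho(\mu,u)\le C\begin{cases}0,&u>1+2r_j,\\ r_j,&|1-u|\le2r_j,\\ r_j^3(1-u)^{-2}u^{-3/2},&r_j^{3/2}\le u<1-2r_j,\\ r_j^{3/4},&u<r_j^{3/2}.\end{cases}\tag{12}$$
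In the last case we used $\rho\le\mu+u/(2\mu)$, together with $\mu\asymp\sqrt v$ and $\sqrt u\le2\sqrt v$.

The right sides of (11) and (12) have means $O(r_j)$ and $O(r_j^2)$, respectively. Since $Q(\lambda)=1$, the actual scaled rates in epoch $j+1$ are $s\mu$ with $s=1+O(r_j)$. By Lemma 1(3), that epoch has expected average cost $O(H_{j+1}r_j^2)=O(\Lambda/r_j)$.

In epoch $j+1$, a remaining page has $z=u/(s\,m(v))$. There are two cases.

- If $u\le\frac12$, then $z\le C$, and the page's rate is at least $cr_j^{3/2}$.
- If $u>\frac12$, then $|u-v|\le3r_j$. So $z=X(v)+o(1)$, and the rate is at least $c/L$. Also, $1-v\ge\frac14\max\{1-u,r_j\}$.

In both cases, (2) gives $e^z\le CL/\max\{1-u,r_j\}$, and $ke^{-z}\ge L^2$. Then (8) and (9) yield (10) for $j+1$.

The expected average cost of Stage 1 is thus $O(H_0+\Lambda/r)=O(T^{1/3}/\Lambda)$, which is negligible.

*Step 4: settled pages and the schedule of Stage 2.* Borderline pages have $|1-u|\le2R$, and settled pages have $u\le1-R/2$. As in Step 3, the common factor in Stage 2 is $s=1+O(R)$. Apart from the probes, that stage costs $O(R^2\cdot R^{-3})$, which is negligible.

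The period of a borderline page is at least $(\lambda/w)(\log(1/R)-o(1))$, which exceeds $x\hat\lambda/w$. The page has at least $cR^{-3}/L=cT\Lambda^{-21}/L$ periods, and it needs at most $CM^2/d\le CM^2T\Lambda^{-22}$ probes. All tests can therefore be completed.

Now take $j=J$ and restrict the bounds (11) and (12) to $u\le1-R/2$. Their means become
$$O\big(r^{3/2}R^{-1/2}\big)\qquad\text{and}\qquad O\big(r^3/R+r^{9/4}\big).\tag{13}$$
Note that $Tr^3/R=T^{1/3}/\Lambda$. So the settled pages have negligible cost in Stage 3, apart from the term $4(s-1)^2$ of Lemma 1(3). We return to that term in Step 6.

*Step 5: borderline pages.* Condition on $\hat\lambda$, assumed to satisfy (9). It depends only on the pilots, so it is independent of the ordinary pages. Define $\theta$ by
$$\bar u:=\hat\lambda\Delta/w=e^{-\varepsilon\theta}.$$
Borderline pages have $|\varepsilon\theta|\le3R$. Given $\hat\lambda$, $w$ and $\Delta$, the law of such a page's probes and Stage 3 rates depends on nothing else. For an upper bound, we may thus let every ordinary page with $|\varepsilon\theta|\le3R$ run the procedure, independently of the others.

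We compute the Stage 3 costs of these pages at the price $\hat\lambda$ instead of $\lambda$. At a fixed bounded crawl rate, the cost per unit time is Lipschitz in the price. The change is therefore $O(\eta_JRT)$, which is negligible.

Put $U=wT\varepsilon/x=\hat\lambda/(x\varepsilon)^2$. A probe finds the page unchanged with probability
$$e^{-x\bar u}=e^{-x}\big(1+(1+o(1))\,x\varepsilon\theta\big).$$
So a batch of duration $t$ costs $(1+o(1))Ut$. Its output has mean $(1+o(1))t\theta$ and variance $(1+o(1))t$, and its summands are bounded by $x\varepsilon$.

Call the page *misled at level $k$* if $|Y/t_k-\theta|>(M_k+|\theta|)/10$ at that level. Since $x\varepsilon(M_k+|\theta|)=O(RL)=o(1)$, Bernstein's inequality bounds the probability of this by
$$2\exp\big(-cM_k^{-3/2}(M_k+|\theta|)^2\big).$$
Such a page spends at most $CUM^2$ on probes. By Lemma 1(1), it costs at most $CU(M_k+|\theta|)$ in Stage 3. Integrating over $\theta$ and summing over $k$, misled pages contribute $O(UM^{-1/2})$.

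A page that is never misled has the following properties.

- It reaches level $k$ only if $|\theta|\le2M_k$.
- If it stops at level $k$, then the verdict is correct and $|\theta|\ge M_k/4$.
- It reaches $\varphi_M$ only if $|\theta|\le M$.

We bound its costs, integrated over $\theta$, in three parts.

(a) The batches at the levels cost at most $CU\sum_kM_kt_k=O(UM^{-1/2})$. A correct negative verdict causes no further cost.

(b) Suppose the page gets a positive verdict at level $k$, so that $\theta\in[M_k/4,2M_k]$. Consider a Stage 3 epoch of nominal length $H$, and put $v=e^{-\varepsilon y}$. A period shows no change with probability
$$q(\theta)=\exp\big(-X(v)e^{\varepsilon(y-\theta)}\big).$$
On $[M_k/4,2M_k]$, equation (2) gives $q\asymp\varepsilon M_k/L$ and $q'\asymp q\varepsilon L$. The preceding epoch supplied a number of bits of order $H/L$. Inverting their empirical frequency gives
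$$\mathbb E(y-\theta)^2\le C\min\Big\{M_k^2,\ \frac{LT}{HM_k}\Big\}.\tag{14}$$
This also holds in the first epoch, because there $H=R^{-3}$ and $\varepsilon M_k\le6R$.

By Lemma 1(4) and Lemma 1(1),
$$|m(v)-m(\bar u)|\le\frac{C|y-\theta|}{M_kL^2},\qquad\rho(m(v),\bar u)\le\frac{C\varepsilon(y-\theta)^2}{M_kL^2}.\tag{15}$$
The epoch thus costs at most $CU\min\{M_kH/(TL),\,M_k^{-2}\}$ in expectation. As $H$ doubles and $H\le2T$, the sum over epochs is at most $CUM_k^{-2}\log M_k$. Integrating over $\theta$ and summing over $k$ gives $O(UM^{-1/2})$.

(c) Suppose the page reaches $\varphi_M$. By (2), a negative verdict costs at most $wTg(\bar u)\le U\max\{\theta,0\}$.

A positive verdict gives the scaled rate $\mu=m(e^{-\varepsilon})\sim1/x$. For fixed $\theta>0$ we also have $m(\bar u)\sim1/x$, so the cost is $o(U)$ by Lemma 1(1). For $\theta<0$,
$$\rho(\mu,\bar u)=\mu(1-1/\bar u)+(\mu/\bar u)e^{-\bar u/\mu}=(|\theta|+o(1))\,\varepsilon/x,$$
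because $e^{-\bar u/\mu}=O(\varepsilon/L)$.

In every case, the Stage 3 cost is at most $U(|\theta|\mathbf 1\{\text{wrong sign}\}+o(1))$, and it is bounded by $CMU$. By the Lindeberg central limit theorem, the finitely many batches fed to $\varphi_M$ converge jointly to increments of a Brownian motion with drift $\theta$. The continuity of $\varphi_M$ and bounded convergence then bound the integrated cost of this part, probes included, by
$$U\big((1+1/M)V_M+1/M+o(1)\big).$$

Altogether, the cost integrated over $\theta$ is at most $U\big((1+1/M)V_M+CM^{-1/2}+o(1)\big)$. On $|\varepsilon\theta|\le3R$, the density of $\theta$ given $w$ is $\varepsilon\big(\frac w\lambda\gamma_w(\frac w\lambda)+o(1)\big)$. Since $x\sim\ell$, equation (7) holds up to a factor $1+o(1)$. Dominated convergence in $w$ now gives the bound in Statement 1.

*Step 6: balancing the bandwidth.* It remains to show that $\sum H\,\mathbb E[(s-1)^2;\mathcal G]$, summed over the epochs of Stage 3, is negligible. Here $s=1+O(R)$ is the common factor of the settled pages.

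Up to a constant factor and an additive $O(\sqrt{L/T})$, the quantity $|s-1|$ is at most the average distance between the unscaled rates and the ideal rates $(w/\lambda)m(u)$. By (13), the settled pages contribute $O(r^{3/2}R^{-1/2})$ to this average. The square of that, multiplied by $T$, is negligible.

The contribution of the borderline pages is bounded by an average of conditionally iid bounded variables. Its second moment is therefore at most its squared mean plus $C/N$. The mean has three parts.

- Replacing $\lambda$ by $\hat\lambda$ in the ideal rates contributes $O(\eta_JL)$, by Lemma 1(2).
- A page is misled or reaches $\varphi_M$ with probability $O(\varepsilon M)$. Its actual and ideal rates are then both $O(1/L)$.
- By (14) and (15), the pages of part (b) contribute at most
$$\frac{C\varepsilon}{L^2}\sum_k\min\Big\{M_k,\sqrt{\frac{LT}{HM_k}}\Big\}\le\frac{C\varepsilon}{L^2}\Big(\frac{LT}H\Big)^{1/3}.$$

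Here $\varepsilon\asymp(TL)^{-1/3}$. Squaring, multiplying by $H$ and summing over the epochs gives $O(M^2T^{1/3}L^{-8/3})$. This is negligible, and Statement 1 is proved.

*Step 7: letting $M$ grow.* Take any $G$ with $\kappa>0$. Theorem 1, combined with Statement 1 for $M=2$, bounds all the $V_M$ by one constant. Hence $V<\infty$.

Apart from the limits in part (c), all our estimates are uniform in $M\le L^{1/4}$. The error in part (c), measured in units of $U$, depends only on $M$, $T$ and $\varepsilon$. For fixed $M$, it tends to $0$ uniformly over $\varepsilon(TL)^{1/3}\in[1/M,M]$.

We can therefore let $M(T)\to\infty$ so slowly that this error still vanishes, and the choice does not involve $G$. The resulting upper limit is at most $\kappa V$. Theorem 1 gives the matching lower limit. ∎

### 3.4 Comparison with Existing Approaches

The schemes of [1, 14] estimate the rates from uniform crawling and then pass the estimates to the algorithm of [3]. They fall short of (1) for two separate reasons.

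The first is the use of Poisson crawl times. These give freshness $p/(p+\Delta)$, strictly less than periodic crawling at the same rate $p>0$. At $p=\Delta$, the two values are $1/2$ and $1-1/e$. This gap does not shrink with $T$.

The second is the commitment itself. Suppose $\kappa>0$. Consider a policy that crawls all pages with period $1$ until a fixed integer time $t\ge1$, and then fixes the rest of its schedule. By (4), the first phase adds at least $ct$ to $\mathbb ED_i$, since $\rho(\lambda/w,u)>0$ almost surely.

For the second phase, choose a compact interval of values $u<1$ on which $m'\ne0$, and on which the density of $u$ is bounded below for a set of weights of positive probability. Take $u$ and $u'=u+c/\sqrt t$ in this interval. The corresponding change processes on $[0,t]$ have bounded Kullback–Leibler divergence. On the other hand, $\rho(\mu,u)+\rho(\mu,u')\ge c/t$ for every $\mu$, because $\rho$ is convex in $\mu$ with positive curvature at its minimum.

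By Le Cam's two-point argument and (4), the second phase adds at least $c(T-t)/t$. Lemma 2 then gives $\operatorname{Reg}(\pi)\ge cT^{-1/2}$, whichever estimator is used. No improvement of the estimator alone can therefore reach (1).

## 4 Conclusion and Future Work

We determined the freshness that a crawler of a large web must lose by not knowing the change rates, including the leading constant. To this order, knowing the distribution of the rates gives no advantage. The loss is governed by the density of pages at the cutoff for abandonment, and it is attained by testing those pages sequentially with long gaps.

The result is asymptotic. We did not optimise the logarithmic factors in the policy, and they would need retuning at realistic horizons. When $\kappa=0$, equation (1) shows only that the loss is of smaller order. It would be interesting to remove the condition $N\ge T^2$, to treat an unknown horizon, and to include politeness constraints.
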